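\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}

\title{A Short Completeness Proof for Superposition with Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim proved that his superposition calculus for clauses over strings is refutationally complete for fair derivations that may delete redundant clauses. This paper gives a shorter, self-contained proof for the same calculus, the same length-lexicographic ordering and the same notion of redundancy. The model is read off from a set of positive ground clauses chosen by a purely syntactic test. The proof needs no partial interpretations, no confluence theorem and no lemma on the saturation of the limit. It also works under a weaker fairness assumption than the original one.
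\end{abstract}

\section{Introduction}

Two equations over strings have a common consequence whenever their sides overlap. For example, $ab\approx d$ and $bc\approx e$ give two ways of rewriting $abc$, and hence the equation $ae\approx dc$. Completion of string rewriting systems is built on this step. Kim~\cite{Kim2023,Kim2024} extended it to disjunctions of equations and negated equations, obtaining a calculus $\mathfrak S$ with five rules. His main theorem~\cite[Theorem~19]{Kim2023} says that a fair derivation in $\mathfrak S$, which may delete redundant clauses, reaches the empty clause exactly when its initial set is unsatisfiable.

Kim's proof follows the method of Bachmair and Ganzinger~\cite{BG1994}. Each ground clause $C$ receives a partial interpretation $I_C$, and truth in $I_C$ helps to decide whether $C$ contributes a rewrite rule to the model. Five assertions about the final interpretation are then proved by simultaneous induction. Further lemmas carry the result from saturated sets to derivations.

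This paper proves the theorem with a single interpretation. The starting point is that $\mathfrak S$ can rewrite \emph{both sides of every literal} of a positive clause with two or more literals. This makes it possible to replace the truth test by an irreducibility test:
\begin{quote}
Go through the positive ground clauses in increasing order. Keep a clause if it has no trivial or repeated literal and is not reduced by a clause kept earlier.
\end{quote}
The largest equations of the kept clauses rewrite each string in at most one way, so they define an interpretation directly. In it, each kept clause has exactly one true literal. Fairness then implies that the least false ground clause of a derivation without the empty clause would have been kept, and would therefore be true.

The completeness argument consists of one lifting lemma (Lemma~\ref{lem:lift}), two short lemmas on the kept clauses (Lemmas~\ref{lem:model} and~\ref{lem:rest}), and this final contradiction (Theorem~\ref{thm:main}). It uses fairness only for ground inferences whose conclusion is smaller than their maximal premise. Ordered recursion and least counterexamples are standard tools, and Section~\ref{sec:related} says what is taken from earlier work. References to Kim's definitions and numbering are to~\cite{Kim2023}.

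\section{Preliminaries}\label{sec:prelim}

Fix a finite, totally ordered alphabet $\Sigma$, and write $\lambda$ for the empty string. A string $s$ \emph{ends in} $l$ if $s=ul$ for some $u\in\Sigma^*$. The ordering $\succ$ compares strings first by length and then lexicographically. It well-orders $\Sigma^*$. Moreover, $s\succ t$ is equivalent to $usv\succ utv$, and $us\succ s$ for $u\neq\lambda$.

A \emph{literal} is an equation $s\approx t$ or a negative literal $s\not\approx t$. Its two sides are unordered, and $\bowtie$ stands for either sign. An equation $s\approx s$ is \emph{trivial}. A \emph{clause} is a finite multiset of literals, and it is \emph{positive} if it has no negative literal. The empty clause is $\square$.

To order literals, represent $s\approx t$ by $\{\{s\},\{t\}\}$ and $s\not\approx t$ by $\{\{s,t\}\}$, and take multiset extensions of $\succ$. One more multiset extension orders clauses. The multiset extension of a well-order is a well-order~\cite{DM1979}, so clauses are well-ordered. The following properties are immediate.
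\begin{itemize}
\item[(O1)] Equations are compared by their larger sides first and their smaller sides second. The literal $s\not\approx t$ is larger than every equation whose sides are both $\preceq s$.
\item[(O2)] Decreasing a side of a literal decreases the literal. Replacing a literal by finitely many smaller ones, possibly none, decreases the clause.
\item[(O3)] If the largest literal of $C$ is smaller than some literal of $C'$, then $C\prec C'$.
\end{itemize}

A \emph{$g$-clause} (ground instance) of a clause is obtained by replacing each equation $s\approx t$ by $sw\approx tw$, where $w$ is chosen separately for each occurrence of an equation. Negative literals stay as they are. The $g$-clauses of a set of clauses are those of its members. Kim closes each string in a $g$-clause with an end marker $\bot$, which makes it a ground term over unary function symbols. The marker does not affect the ordering, and we leave it unwritten.

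An \emph{interpretation} is a congruence on these ground terms, that is, an equivalence relation $\sim$ on $\Sigma^*$ such that $s\sim t$ implies $us\sim ut$. In a $g$-clause, $s\approx t$ is \emph{true} if $s\sim t$, and $s\not\approx t$ is true if $s\not\sim t$. A $g$-clause is true if one of its literals is. It \emph{follows} from other $g$-clauses if it is true in every interpretation in which they all are. A \emph{model} of a clause, or of a set of clauses, is an interpretation in which all its $g$-clauses are true. A set with a model is \emph{satisfiable}.

\section{Superposition with Strings}

\subsection{Inference Rules}

In each clause that is not positive, exactly one negative literal is \emph{selected}. The choice is arbitrary, and a $g$-clause inherits it from the clause it is taken from. The calculus $\mathfrak S$ of~\cite{Kim2023} has the following rules.

\medskip\noindent
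\textbf{Superposition and Paramodulation:}\quad
$\dfrac{C\vee u_1u_2\approx s\qquad D\vee u_2u_3\approx t}{C\vee D\vee u_1t\approx su_3}$

\smallskip\noindent
Both premises are positive, $u_2\neq\lambda$, and $u_2u_3\succ t$. Superposition requires $u_1u_2\succ s$. Paramodulation requires that $s\succ u_1u_2$ and that $C$ is not empty.

\medskip\noindent
\textbf{Rewrite:}\quad
$\dfrac{C\vee u_1u_2u_3\bowtie s\qquad D\vee u_2\approx t}{C\vee D\vee u_1tu_3\bowtie s}$

\smallskip\noindent
The right premise is positive and $u_2\succ t$. Either the left premise is positive or its displayed literal is selected.

\medskip\noindent
\textbf{Equality Resolution:}\quad
$\dfrac{C\vee s\not\approx s}{C}$\quad where $s\not\approx s$ is selected.

\medskip\noindent
\textbf{Factoring:}\quad
$\dfrac{C\vee s\approx t\vee su\approx tu}{C\vee su\approx tu}$\quad where the premise is positive.

\begin{lem}\label{lem:sound}
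Every model of the premises of an inference is a model of its conclusion.
\end{lem}
\begin{proof}
Given an interpretation $\sim$, write $s\equiv t$ if $sw\sim tw$ for all $w$. This is an equivalence relation contained in $\sim$, and it is preserved by concatenation on both sides. The appended strings of a $g$-clause are chosen independently. Hence $\sim$ is a model of a clause exactly when the clause contains some $s\approx t$ with $s\equiv t$ or some $s\not\approx t$ with $s\not\sim t$.

If such a literal lies in $C$ or $D$, it passes to the conclusion. This settles Equality Resolution. Otherwise we have $u_1t\equiv u_1u_2u_3\equiv su_3$ for Superposition and Paramodulation. For Rewrite we have $u_1tu_3\equiv u_1u_2u_3$, so both ``$\equiv s$'' and ``$\not\sim s$'' carry over. For Factoring, $s\equiv t$ implies $su\equiv tu$.
\end{proof}

\subsection{Lifting Properties}

A \emph{$g$-instance} of an inference $\pi$ is an inference of $\mathfrak S$, read with the end markers in place, whose premises and conclusion are $g$-clauses of those of $\pi$. The three binary rules will be needed only for one operation on $g$-clauses, the replacement of a suffix.

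\begin{defn}\label{def:reduce}
(i) A $g$-clause is \emph{proper} if it is positive and nonempty and has no trivial or repeated equation. We always write a proper $g$-clause as $P=D\vee l\approx r$, where $l\approx r$ is its largest literal and $l\succ r$. The string $l$ is the \emph{head} of $P$.

(ii) Let $C=B\vee L$ be a $g$-clause, where $L$ is $ul\bowtie t$. Then $P$ \emph{reduces} $C$ to $B\vee D\vee ur\bowtie t$ if
\begin{itemize}
\item[(a)] $P\prec C$, and every literal of $D$ is smaller than $L$; and
\item[(b)] $L$ is selected if $C$ is not positive, and $ul\succ t$ if $C$ consists of a single equation.
\end{itemize}
\end{defn}

By (a) and (O2), the result of a reduction is smaller than $C$. By (O3), condition (a) holds whenever $l\approx r$ is smaller than $L$. Condition (b) is vacuous when $C$ is positive and has at least two literals.

\begin{lem}\label{lem:lift}
Let $C$ and $P$ be $g$-clauses of clauses $\hat C$ and $\hat P$. Suppose that $C$ has no trivial equation and that $P$ reduces $C$, in the notation of Definition~\ref{def:reduce}. Then one of the following holds.
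\begin{itemize}
\item[(i)] $L$ is an equation $ul\approx u'l$, and $B\vee ur\approx u'r$ is a $g$-clause of $\hat C$.
\item[(ii)] The step from $C$ and $P$ to $B\vee D\vee ur\bowtie t$ is a $g$-instance of an inference from $\hat C$ and $\hat P$.
\end{itemize}
\end{lem}
\begin{proof}
Write $\hat C=\hat B\vee p\bowtie q$ and $\hat P=\hat D\vee l_0\approx r_0$, where $B$ and $D$ are $g$-clauses of $\hat B$ and $\hat D$, and
\[
ul=pw,\qquad t=qw,\qquad l=l_0v,\qquad r=r_0v.
\]
Here $l_0\succ r_0$, so $l_0\ne\lambda$. If $w\neq\lambda$, then $L$ is an equation, and so $C$ is positive by (b). Consider where $p$ ends in the string $pw=ul_0v$.

\emph{Case 1: $|p|\le|u|$.} Then $u=pz$ and $w=zl\neq\lambda$ for some $z$. Appending $zr$ instead of $zl$ to $p\approx q$ gives (i), with $u'=qz$.

\emph{Case 2: $|p|\ge|ul_0|$.} Then $p=ul_0z$ and $v=zw$ for some $z$. By (b), Rewrite applies and yields $\hat B\vee\hat D\vee ur_0z\bowtie q$. Appending $w$ to the last literal gives $ur\bowtie t$.

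\emph{Case 3: $|u|<|p|<|ul_0|$.} Then $p=uy$, $l_0=yz$ and $w=zv$ with $y,z\neq\lambda$. Thus $C$ is positive and $p\neq q$. If $p\succ q$, Superposition applies. If $q\succ p$, then $t\succ ul$, so $B$ is nonempty by (b) and Paramodulation applies. Either rule yields $\hat B\vee\hat D\vee ur_0\approx qz$. Appending $v$ to the last literal gives $ur\approx t$.

In Cases 2 and 3, the step on $C$ and $P$ is itself an inference by the same rule, with $u_1=u$, $u_2=l\bot$ and $u_3=\lambda$, because appending a common string preserves the ordering conditions. This gives (ii).
\end{proof}

\section{Redundancy and Contraction}\label{sec:red}

\begin{defn}\label{def:red}
Let $S$ be a set of clauses.

(i) A clause is \emph{redundant} w.r.t.\ $S$ if each of its $g$-clauses $C$ follows from finitely many $g$-clauses of $S$ that are smaller than $C$.

(ii) A $g$-instance of an inference is \emph{redundant} w.r.t.\ $S$ if its conclusion follows from finitely many $g$-clauses of $S$ that are smaller than its maximal premise.
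\end{defn}

This is Kim's Definition~4, where an inference is called redundant if all its $g$-instances are. His three contraction rules delete only redundant clauses. This is clear for \emph{Tautology}, which deletes a clause with a trivial equation, and for \emph{Subsumption}, which deletes a clause that properly contains another clause of the set.

\emph{Simplification} uses a clause $l\approx r$ of the set, with $l\succ r$. It adds the consequence $C\vee xry\bowtie t$ of $l\approx r$ and $C\vee xly\bowtie t$, where $x\neq\lambda$, and then deletes $C\vee xly\bowtie t$. A $g$-clause $C'\vee xlyw\bowtie tw$ of the deleted clause follows from $C'\vee xryw\bowtie tw$ and $lyw\approx ryw$. The first is smaller by (O2), and the second by (O1) and (O3).

\section{Refutational Completeness}

The construction below applies to any set $S$ of clauses, saturated or not. Its definition does not refer to truth.

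\begin{defn}\label{def:basis}
The \emph{basis} of $S$ is defined by recursion on $\succ$. A proper $g$-clause of $S$ is a \emph{basis clause} if and only if no smaller basis clause reduces it.
\end{defn}

\begin{lem}\label{lem:model}
A larger basis clause has a strictly larger head. Moreover, there is an interpretation $\sim$ such that
\begin{itemize}
\item[(i)] $l\sim r$ for every basis clause $D\vee l\approx r$; and
\item[(ii)] if $s\sim t$ and $s\succ t$, then $s$ ends in the head of a basis clause.
\end{itemize}
\end{lem}
\begin{proof}
Let $P=D\vee l\approx r$ and $P'=D'\vee l'\approx r'$ be basis clauses with $P\prec P'$. By (O3), $(l\approx r)\preceq(l'\approx r')$. Hence $l\preceq l'$, and every literal of $D$ is smaller than $l'\approx r'$. If $l'$ ended in $l$, then $P$ would reduce $P'$. So $l\prec l'$, and neither head ends in the other.

It follows that each string ends in the head of at most one basis clause. We can therefore define $\nu\colon\Sigma^*\to\Sigma^*$ by recursion on $\succ$:
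\[
\nu(ul)=\nu(ur)\ \text{ for each basis clause } D\vee l\approx r,
\qquad
\nu(s)=s\ \text{ if $s$ ends in no such head}.
\]
Induction on $s$ gives $\nu(s)\preceq s$ and $\nu(xs)=\nu(x\,\nu(s))$ for all $x$. Let $s\sim t$ mean $\nu(s)=\nu(t)$. By the last identity this is an interpretation, and (i) holds by definition. If $s\sim t$ and $s$ ends in no head of a basis clause, then $s=\nu(s)=\nu(t)\preceq t$. This proves (ii).
\end{proof}

\begin{lem}\label{lem:rest}
If $P=D\vee l\approx r$ is a basis clause, then $D$ is false in $\sim$.
\end{lem}
\begin{proof}
Suppose that $D$ contains a true literal $L$. It is not trivial, so it has the form $s\approx t$ with $s\succ t$. By Lemma~\ref{lem:model}(ii), $s=ul'$ for some basis clause $P'=D'\vee l'\approx r'$. Since $l'\preceq s\preceq l$, we have $P'\preceq P$.

Now $D'$ contains a literal $\succeq L$. If $P'=P$, take $L$ itself. If $P'\prec P$ and there were no such literal, $P'$ would reduce $P$. Thus $P'$ has at least two literals, and $(l'\approx r')\succ(ul'\approx t)$. By (O1), this forces $u=\lambda$ and $r'\succ t$.

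Since $r'\sim l'=s\sim t$, Lemma~\ref{lem:model}(ii) shows that $r'$ ends in the head of a basis clause $P''$. That head is $\preceq r'\prec l'$, so the largest literal of $P''$ is smaller than $l'\approx r'$. Hence $P''$ reduces $P'$ at the side $r'$, contrary to Definition~\ref{def:basis}.
\end{proof}

\begin{defn}\label{def:fair}
(i) A \emph{derivation} is a finite or infinite sequence $S_0,S_1,\ldots$ of sets of clauses. Each $S_{j+1}$ arises from $S_j$ either by adding a consequence of $S_j$, that is, a clause satisfied by all models of $S_j$, or by deleting a clause that is redundant w.r.t.\ $S_j$. The \emph{limit} is $S_\infty=\bigcup_i\bigcap_{j\ge i}S_j$.

(ii) A derivation is \emph{fair} if every $g$-instance of every inference with premises in $S_\infty$ is redundant w.r.t.\ $\bigcup_jS_j$. It is \emph{weakly fair} if this holds for those $g$-instances whose conclusion is smaller than their maximal premise.
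\end{defn}

By Lemma~\ref{lem:sound} and Section~\ref{sec:red}, these derivations include Kim's theorem proving derivations, with or without contraction steps. Fairness is his notion, and it implies weak fairness. The following theorem therefore contains~\cite[Theorem~19]{Kim2023}.

\begin{thm}\label{thm:main}
In a weakly fair derivation $S_0,S_1,\ldots$, some $S_j$ contains $\square$ if and only if $S_0$ is unsatisfiable.
\end{thm}
\begin{proof}
A model of $S_0$ is a model of every $S_j$, so $S_0$ is unsatisfiable if $\square$ appears.

Conversely, suppose that $\square$ never appears. Take the basis of $S_\infty$ and the interpretation $\sim$ of Lemma~\ref{lem:model}. We show that $\sim$ is a model of $\bigcup_jS_j$. If it is not, let $C$ be the least false $g$-clause of $\bigcup_jS_j$, and fix a clause $\hat C\in\bigcup_jS_j$ of which it is a $g$-clause.

Whatever follows from $g$-clauses of $\bigcup_jS_j$ smaller than $C$ is true. So $\hat C$ is not redundant w.r.t.\ any $S_j$. It is thus never deleted, and $\hat C\in S_\infty$. For the same reason, weak fairness gives:
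\begin{itemize}
\item[$(*)$] No $g$-instance of an inference from $S_\infty$ has maximal premise $C$ and a false conclusion smaller than $C$.
\end{itemize}

We claim that \emph{no basis clause reduces $C$}. Suppose that $D\vee l\approx r$ reduces $C=B\vee ul\bowtie t$. Being false, $C$ has no trivial equation, so Lemma~\ref{lem:lift} applies. Recall that $l\sim r$. In case (i), $B\vee ur\approx u'r$ is a false $g$-clause of $\hat C$ smaller than $C$, contrary to the choice of $C$. In case (ii), the conclusion $B\vee D\vee ur\bowtie t$ is smaller than $C$ and is false by Lemma~\ref{lem:rest}, contrary to $(*)$. This proves the claim.

Suppose that $C$ has a selected literal $s\not\approx t$, say with $s\succeq t$. Then $s\sim t$. If $s=t$, Equality Resolution on $\hat C$ has a $g$-instance that removes this literal from $C$, contrary to $(*)$. If $s\succ t$, then $s$ ends in the head of a basis clause by Lemma~\ref{lem:model}(ii). By (O1), that clause reduces $C$, contrary to the claim. Hence $C$ is positive.

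Suppose that $C$ has a repeated equation. Then $\hat C=\hat B\vee p\approx q\vee p'\approx q'$, where the appended strings $w,w'$ satisfy $pw=p'w'$ and $qw=q'w'$. We may assume $|w|\ge|w'|$. Then $w=zw'$ for some $z$, so $p'=pz$ and $q'=qz$. Factoring applies to $\hat C$ and has a $g$-instance that removes one of the two copies from $C$, contrary to $(*)$.

Thus $C$ is positive and nonempty, with no trivial or repeated equation. It is a proper $g$-clause of $S_\infty$ that no basis clause reduces, so it is a basis clause. But then $C$ is true by Lemma~\ref{lem:model}(i), a contradiction.
\end{proof}

A derivation is weakly fair as soon as the conclusion of each inference from $S_\infty$ appears in some $S_j$. Theorem~\ref{thm:main} therefore covers exhaustive saturation. Fairness itself, read literally, can be impossible to achieve.

\begin{exam}
Let $\Sigma=\{a,b,c\}$ with $a\succ b\succ c$, and let $P$ be $a\approx b\vee a\approx c$. Rewrite of $P$ with itself yields $P\vee b\approx c$. Appending only empty strings gives a $g$-instance whose premises and conclusion are false in the identity interpretation.

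Let $Q\preceq P$ be a $g$-clause of a consequence of $P$, and suppose that $Q$ is false in the identity interpretation. Its negative literals have equal sides, and its equations are nontrivial with sides of length at most one. Identifying the letter $a$ with $b$ in all strings gives a model of $P$, so $Q$ contains $a\approx b$. Likewise $Q$ contains $a\approx c$, so $Q=P$. Hence neither $P$ nor the above $g$-instance ever becomes redundant in a derivation from $\{P\}$, and no such derivation is fair. Weak fairness ignores this $g$-instance, since its conclusion is larger than $P$.
\end{exam}

\section{Related Work}\label{sec:related}

The calculus, its semantics by $g$-clauses and the completeness theorem are due to Kim~\cite{Kim2023}, whose proof is the closest earlier work; \cite{Kim2024} is the journal version. Lemma~\ref{lem:lift} gathers the overlap cases that occur at several places in the proof of his Lemma~13. As Kim points out, first-order superposition can produce clauses that correspond to no clause over strings, so its completeness does not immediately give that of $\mathfrak S$.

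The general plan is that of Bachmair and Ganzinger~\cite{BG1994}; see also Nieuwenhuis and Rubio~\cite{NR2001}. From this work come the ordering-based notion of redundancy, the recursive choice of rules from largest literals, and the use of a least counterexample. Case~1 of Lemma~\ref{lem:lift} is the usual treatment of overlaps below a variable, and rewriting the smaller side of an equation is the idea behind merging paramodulation. Condition (a) of Definition~\ref{def:reduce} resembles the order-restricted reducibility of literals in basic paramodulation~\cite{BGLS1995}. It is also well known that a redundant clause cannot be a least counterexample; see, for example,~\cite{Waldmann2024}. Applying this to $\bigcup_jS_j$ avoids the separate passage from saturated sets to derivations, which is made in Kim's Lemmas~16 and~17 and Theorem~18 and, in general form, in~\cite{WTRB2022}.

The difference lies in Definition~\ref{def:basis} and Lemma~\ref{lem:rest}. In~\cite{BG1994,NR2001,Kim2023}, and in the restructured proof formalized in~\cite{DTWBT2024}, a clause contributes a rule only if it is false in a partial interpretation. One must then track how truth changes as later rules are added. For unit equations, irreducibility is well known to suffice. Lemma~\ref{lem:rest} shows that a suitable irreducibility test also suffices for positive clauses of any length. Other routes to completeness for first-order calculi use Bezem's method~\cite{Socher1992} or semantic trees~\cite{GLJ2013}.

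\section{Conclusion}

This paper has proved the refutational completeness of Kim's calculus for all weakly fair derivations, and hence for all fair ones. The model is defined by the irreducible positive $g$-clauses of the limit, and a least false $g$-clause would have to be one of them.

Two features of the setting keep the proof short. Ground rewriting of strings replaces suffixes, so the basis rewrites deterministically. Also, $\mathfrak S$ permits inferences into literals that are not maximal, which is what allows a syntactic choice of the basis. No claim is made here for calculi that forbid such inferences.

\end{document}
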